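# The Cost of Compositional Conformal Prediction for Range Counting Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional conformal semantics calibrates a machine learning model once, then propagates the resulting prediction set through whichever program is later run on it. Ramalingam, Park, and Bastani, who introduced this approach, observed that its outputs can be much larger than those obtained by calibrating each program directly. We study how much of this gap can be removed, for programs that count the objects in a range of $d$ cells. We ask for one program-independent set with distribution-free coverage $1-\epsilon$. For every program and calibration set, its output must lie within $C$ times the direct absolute-residual interval at error bound $\epsilon/M$.

For one-dimensional ranges, this is possible exactly when $M$ is at least the largest number of edges in a graph on $d+1$ vertices with no cycle of length at most $C+1$. In particular, the best $C$ at $M=2d$ is $\Theta(\log d)$. For rectangles in a square grid, the cost is exponentially larger. The best $C$ is $\Theta(d/\sqrt\nu)$ at $M=d+\nu$ for $1\le\nu\le cd/\log d$. It is at least $d^{1/2-O(\eta)}$ at $M=(1+\eta)d$ for small fixed $\eta$ and large $d$, and it is polynomial in $d$ whenever $d\le M=O(d)$.

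## 1 Introduction

Neurosymbolic programs compute over the predictions of machine learning models, so they can be wrong whenever the models are. Ramalingam, Park, and Bastani [1] make such programs output sets that contain the true answer with probability $1-\epsilon$. They give two basic constructions. The *direct* semantics applies conformal prediction to the output of a given program. The *compositional* semantics applies it to the model, and propagates the model's prediction set by abstract interpretation.

The compositional semantics does not need the program at calibration time. When the model's set covers the truth, all programs are covered at once, including those written after seeing earlier answers. Its outputs can be large, however. The remedy in [1] intersects them with direct predictions, which again requires the program in advance. This leaves open whether a better score, abstract domain, or division of the error bound could close the gap.

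We study this question for range counts, which appear in both benchmarks of [1]. The model predicts a count for each of $d$ cells, and a program sums the cells in a range. We use two parameters:

- **Split:** the direct semantics used for comparison is run at error bound $\epsilon/M$. A union bound over cells has $M=d$. About $M/\epsilon$ calibration examples are needed to obtain finite intervals.
- **Stretch:** the compositional output may be $C$ times as wide as this direct interval.

Table 1 shows the best stretch attainable at each split. The bounds concern marginal coverage in the worst case over distributions. They apply to every method that constructs one program-independent set covering the model's whole output.

| Split $M$ | Windows (1D) | Rectangles (2D) |
|---|---|---|
| $M<d$ | $\infty$ | $\infty$ |
| $M=d$ | $d$ | $d$ |
| $d+\nu$, with $2\le\nu\le cd/\log d$ | $O((d/\nu)\log\nu)$ | $\Theta(d/\sqrt\nu)$ |
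| $(1+\eta)d$, small fixed $\eta$ | $\Theta(\log d)$ | between $d^{1/2-O(\eta)}$ and $O(\sqrt d)$ |
| $\lambda d$, fixed integer $\lambda\ge2$ | $\Theta(\log d/\log\lambda)$ | between $d^{\Omega(1/\log\lambda)}$ and $O(\sqrt d)$ |

*Table 1. Optimal stretch for large $d$. Here, $c$ is an absolute constant.*

Our contributions are:

- The exact tradeoff for windows, attained by a simple semantics in the zone domain. Its growth rate is the subject of the Erdős girth conjecture (Section 4).
- Polynomial lower bounds for rectangles. At splits close to $d$, rectangles are as hard as arbitrary linear programs, up to a constant factor (Section 5).
- Lower bounds on the amount of calibration data. These hold even when outputs are compared with the largest error each program can ever make (Sections 4 and 5).

## 2 Motivating Example

**Example programs.** Divide an image into $d=49$ vertical strips, and let a detector estimate the number of people in each. An analyst may ask for the number of people in any window of consecutive strips. There are $1225$ such programs. Take $\epsilon=0.1$ and $n=2476$ calibration images, as in the MS-COCO experiment of [1].

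**Calibrating each cell.** Suppose the detector confuses the first two strips, so that its error is $\pm(1,-1,0,\dots,0)$ with a random sign. The count for these two strips together is always correct, and its direct interval is a single point. A product of per-strip sets that contains both errors also contains $(1,1,0,\dots,0)$. Its stretch is therefore infinite.

**Calibrating each program.** We could instead take a union bound over all $1225$ windows. But $0.1/1225<1/(n+1)$, so every interval would be infinite.

**Trading stretch for split.** Now calibrate each window at error bound $0.1/175$, and triple each radius. Theorem 4.4 shows that all $1225$ intervals then hold simultaneously with probability at least $0.9$, for every distribution.

The number $175$ is the largest number of edges in a graph on the $50$ strip boundaries with no cycle of length three or four. It is attained by the Hoffman–Singleton graph [2, 3]. If $175$ is replaced by any smaller number, this graph gives a distribution on which, for large $n$, no compositional semantics has both stretch three and the required coverage.

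## 3 Background

**Conformal prediction.** Let $\hat y:\mathcal X\to\mathbb R^d$ be a fixed model. The calibration set $Z=\{(x_i,y_i^*)\}_{i=1}^n$ and the test example $(x,y^*)$ are i.i.d. from a distribution $D$. Write $e_i=y_i^*-\hat y(x_i)$. We identify a linear program with its coefficient vector $a\in\mathbb R^d$, so its true output is $\langle a,y^*\rangle$.

For $\beta\in(0,1)$, let $r=\lfloor\beta(n+1)\rfloor$. Let $\tau_a^\beta(Z)$ be the $r$th largest of $|\langle a,e_1\rangle|,\dots,|\langle a,e_n\rangle|$, or $\infty$ if $r=0$. With the standard threshold [4], the direct semantics of [1] outputs the interval $\langle a,\hat y(x)\rangle\pm\tau_a^\beta(Z)$. It has coverage at least $1-\beta$.

**Abstract interpretation.** We use only soundness. If the abstract value of the model represents a set $S\subseteq\mathbb R^d$, then the output for program $a$ contains $\{\langle a,y\rangle: y\in S\}$.

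**Girth.** Let $g(v,k)$ be the largest number of edges in a simple graph on $v$ vertices with no cycle of length at most $k$. We use three known facts.

- **(G1)** $g(v,2k)\le v(v^{1/k}+1)/2$ [3].
- **(G2)** For $2\le\nu\le v$, a graph with $v$ vertices and $v+\nu$ edges has a cycle of length $O((v/\nu)\log\nu)$ [5].
- **(G3)** For $h\ge3$, there is a 3-regular graph of girth greater than $h$ on at most $2^{h+2}$ vertices [6].

The Erdős girth conjecture states that $g(v,2k)=\Omega(v^{1+1/k})$ for each fixed $k$. It is known for $k=1,2,3,5$; see [7].

## 4 Framework for Counting Programs

### 4.1 Problem Formulation

A *compositional semantics* is a possibly randomized rule that produces a set $S(x,Z)\subseteq\mathbb R^d$ such that, for every $D$,
$$
\mathbb P[y^*\in S(x,Z)]\ge1-\epsilon. \tag{1}
$$
We place no restriction on the shape of $S$ or on the time needed to compute it. Any method whose outputs cover all programs simultaneously is included: let $S$ be the set of vectors consistent with all the outputs. Methods that only promise coverage for each program separately are outside this definition.

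Let $\mathcal A\subseteq\mathbb R^d$ be a finite family of programs, and let $C,M\ge1$. The semantics has *stretch $C$ at split $M$* if it always satisfies
$$
S(x,Z)\subseteq S_{C,M}(x,Z):=\left\{y:\ |\langle a,y-\hat y(x)\rangle|\le C\,\tau_a^{\epsilon/M}(Z)\ \text{ for all }a\in\mathcal A\right\}. \tag{2}
$$
The pair $(C,M)$ is *attainable* if such a semantics exists for every model, every $n$, and every $\epsilon\in(0,1)$. Let $C^*_{\mathcal A}(M)$ be the infimum of the $C$ attainable at split $M$, or $\infty$ if there is none.

### 4.2 Upper Bounds from Spanners

We say that $\mathcal A$ *has $(C,m)$-spanners* if, for all weights $w:\mathcal A\to(0,\infty)$, there is a set $H\subseteq\mathcal A$ with $|H|\le m$ such that for every $e\in\mathbb R^d$,
$$
|\langle a,e\rangle|\le w(a)\ \ (\forall a\in H)\quad\Longrightarrow\quad|\langle a,e\rangle|\le Cw(a)\ \ (\forall a\in\mathcal A).
$$
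The relevant weights depend on the data, so a union bound over $H$ is not directly valid. We instead choose $H$ inside the analysis, using the calibration and test examples together. Appendix A.1 proves the following.

**Lemma 4.1.** *If $\mathcal A$ has $(C,m)$-spanners and $M\ge m$, then $S_{C,M}$ satisfies (1). Hence $(C,M)$ is attainable.*

### 4.3 Lower Bounds from Stars

A *$C$-star of size $s$* consists of programs $a_1,\dots,a_s\in\mathcal A$ and error vectors $u_1,\dots,u_s\in\mathbb R^d$ with
$$
\langle a_i,u_i\rangle>C\qquad\text{and}\qquad|\langle a_i,u_j\rangle|\le1\quad(j\ne i).
$$
Each error is large for exactly one of the $s$ programs. This is a scale-sensitive form of the star sets of [8, 9]. Appendix A.2 proves the next two results.

**Lemma 4.2.** *If $\mathcal A$ has a $C$-star of size $s>M$, then $(C,M)$ is not attainable.*

At the cost of a constant factor in $s$, a star also gives a bound that does not refer to the direct semantics.

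**Theorem 4.3.** *Suppose $\mathcal A$ has a $C$-star of size $s$. Let $\epsilon\le1/16$ and $n\le s/(32\epsilon)$. For every compositional semantics, there are a distribution $D$ and a set $\mathcal A_0\subseteq\mathcal A$ of at most $s$ programs such that:*

1. *every $a\in\mathcal A_0$ has $|\langle a,y^*-\hat y(x)\rangle|\le1$ with probability one;*
2. *in expectation, at least $s/8$ programs in $\mathcal A_0$ receive an output of diameter greater than $2C$.*

By comparison, the direct semantics gives each program in $\mathcal A_0$ diameter at most $2$ as soon as $n\ge1/\epsilon$.

For range counts, the $u_i$ can be taken rational, since rational points are dense in a rational polyhedron. After clearing denominators and choosing large predicted counts, the hard distributions have nonnegative integer labels.

### 4.4 Window Programs

Let $\mathcal W$ consist of the indicator vectors of the windows $\{i+1,\dots,j\}$, for $0\le i<j\le d$. A window sum is the difference of two prefix sums. Thus $S_{C,M}$ is a conjunction of difference constraints, that is, an element of the zone domain [10]. It can be computed in $O(nd^2)$ time. By the following theorem, proved in Appendix A.3, no other abstract domain gives a better tradeoff.

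**Theorem 4.4.** *For windows, $(C,M)$ is attainable if and only if*
$$
M\ge g\big(d+1,\lfloor C\rfloor+1\big).
$$
*In that case, it is attained by $S_{C,M}$.*

**Corollary 4.5.** *Let $d\ge3$.*

1. *$C^*_{\mathcal W}(M)=\infty$ for $M<d$, and $C^*_{\mathcal W}(d)=d$.*
2. *$C^*_{\mathcal W}(d+\nu)=O((d/\nu)\log\nu)$ for integers $2\le\nu\le d$.*
3. *$C^*_{\mathcal W}(\lambda d)=\Theta(\log d/\log\lambda)$ for integers $2\le\lambda\le d$.*
4. *For fixed $k$, the least split allowing stretch $2k-1$ is $\Theta(d^{1+1/k})$ if and only if the girth conjecture holds for $k$. In particular, stretches $3$, $5$, and $9$ need splits of order $d^{3/2}$, $d^{4/3}$, and $d^{6/5}$.*

## 5 Rectangle Programs

### 5.1 Problem Formulation

Now the cells form an $L\times L$ grid, with $L\ge2$ and $d=L^2$. Let $\mathcal R$ consist of the indicator vectors of the rectangles $(i,i']\times(j,j']$.

For $(i,j)\in[L]^2$, let $q_{i,j}$ be the indicator of $(0,i]\times(0,j]$. These vectors form a basis of $\mathbb R^d$. Setting $q_{i,j}=0$ when $i=0$ or $j=0$, we have
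$$
\mathbf 1_{(i,i']\times(j,j']}=q_{i',j'}-q_{i,j'}-q_{i',j}+q_{i,j}. \tag{3}
$$
Rectangles with $j=0$ form $L$ separate window problems. The union of their spanners gives stretch $O(\log d)$ at split $2d$. The difficulty comes from rectangles that touch no border.

### 5.2 Simulating Sparse Linear Systems

Call a subspace *$K$-spread* if each of its vectors satisfies $\|\xi\|_1\ge K\|\xi\|_\infty$. The *relation space* of programs $a_1,\dots,a_N$ is $\{\xi\in\mathbb R^N:\sum_i\xi_ia_i=0\}$. Appendix A.4 proves the next two lemmas.

**Lemma 5.1.** *Suppose some list of rectangles has a $K$-spread relation space of dimension $k$. Then $\mathcal R$ has a $C$-star of size $d+k$ for every $1\le C<K-1$.*

For windows, relations are circulations in a graph, and any short cycle prevents them from being spread. Rectangles can copy a value to several places, so they can simulate any sparse system with small integer coefficients.

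**Lemma 5.2.** *Let $Q$ be an integer matrix with at most $d/4000$ rows and no zero column, in which every row has $\ell_1$ norm at most $10$. If $\ker Q$ is $K$-spread, then some list of rectangles has a $K$-spread relation space of the same dimension as $\ker Q$.*

### 5.3 Bounds on the Stretch

It remains to construct sparse systems with large, well-spread kernels. Our first construction runs two fast transforms whose outputs are mutually unbiased. It is optimal up to a constant, but it uses logarithmically many equations per kernel dimension. Our second spreads the stages of a transform over a graph of large girth, and uses only constantly many. A third construction, which does not use simulation, handles larger splits. Appendix A.5 gives the proofs.

**Theorem 5.3.** *We have $C^*_{\mathcal R}(M)=\infty$ for $M<d$, and $C^*_{\mathcal R}(d)=d$. Moreover:*

*(a) For integers $1\le\nu\le d/(64000\log_2d)$,*
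$$
\frac{d}{128000\sqrt\nu}\ \le\ C^*_{\mathcal R}(d+\nu)\ \le\ \sqrt{\frac{d(d+\nu)}{\nu+1}}.
$$
*The upper bound holds for all integers $\nu\ge0$.*

*(b) Fix an integer $\ell\ge5$ and $0<\eta<1/(24000\ell)$. For all sufficiently large $L$,*
$$
C^*_{\mathcal R}((1+\eta)d)\ge d^{1/2-2/\ell}.
$$

*(c) For integers $\lambda,t\ge1$ with $96(32\lambda)^{2t-1}<L$, there is a $C$-star of size greater than $\lambda d$ for every $1\le C<3^t$. Hence, for fixed $\lambda$,*
$$
C^*_{\mathcal R}(\lambda d)=\Omega\big(d^{\,\log 3/(4\log(32\lambda))}\big).
$$

We have not optimized the constants. The upper bound in (a) comes from a known maximum-volume argument [11] that uses nothing about rectangles. We include it to show that the lower bound in (a), and the limiting exponent $1/2$ in (b), cannot be improved.

Applying Theorem 4.3 to stars of size greater than $32\lambda d$, taken from Appendix A.3 and from part (c), gives the following.

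**Corollary 5.4.** *Fix an integer $\lambda\ge2$. Let $d$ be large, $\epsilon\le1/16$, and $n\le\lambda d/\epsilon$. For each of the two families and every compositional semantics, there is a distribution with the following property. In expectation, at least $4\lambda d$ programs that never err by more than $1$ receive outputs of diameter $\Omega(\log d)$ for windows, or $d^{\Omega(1)}$ for rectangles. The implied constants depend only on $\lambda$.*

For windows, this is tight. With $n\ge2d/\epsilon$, the zone semantics at split $2d$ gives every such program diameter $O(\log d)$.

## 6 Related work

**Conformal prediction for programs and pipelines.** The framework of [1] guarantees coverage and evaluates set size empirically. Other work reduces the loss from a union bound by calibrating several targets or stages jointly [12, 13, 14]. Luo and Zhou [15] calibrate sums of labels directly. Ellipsoidal sets [16] can capture cancellation between errors, and Fisher et al. [17] propagate them to downstream linear quantities. Our lower bounds apply to any such method when it supplies one set for all programs. We know of no earlier tradeoff between stretch and split for range counts.

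**Simultaneous inference.** Widening individual intervals so that they hold simultaneously goes back to Tukey and Scheffé; see Berk et al. [18]. Those results assume a Gaussian model, whereas our tradeoffs are determined by worst-case error distributions.

**Spanners and star numbers.** The greedy spanner and its relation to girth are due to Althöfer et al. [19]. Theorem 4.4 transfers that relation, with no loss, to finite-sample coverage. Our general spanners are weighted $\ell_\infty$ coresets in the sense of Woodruff and Yasuda [20]. Hanneke and Yang [8] showed that star sets govern the worst-case probability of a union of rare disagreement regions, and Foster et al. [9] gave a scale-sensitive version. Lemma 4.2 uses the same kind of hard distribution. Theorem 4.3 follows the unseen-points method of Ehrenfeucht et al. [21].

**Spread subspaces.** The tree argument in Theorem 5.3(c) is the one Feldman, Wainwright, and Karger [22] use for the fractional distance of codes. Guruswami, Lee, and Razborov [23] combine Tanner's graph construction with mutually unbiased bases to build almost Euclidean subspaces. Part (b) uses these ingredients for a different norm comparison, with a different graph. The routing in Lemma 5.2 is Clos's nonblocking argument [24].

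## 7 Conclusion

We have determined how far compositional conformal prediction can be improved for window counts. Per-cell calibration has infinite stretch, while the zone domain attains the optimal tradeoff, including logarithmic stretch at split $2d$. For rectangles, every abstract domain has at least polynomial stretch at any linear split.

Our rectangle bounds are tight only for splits close to $d$. The exponent at split $\lambda d$ remains open. So do the corresponding tradeoffs for PAC coverage and for scores that adapt to the input.

## A Theoretical Guarantees

### A.1 Proof of Lemma 4.1

Let $r=\lfloor\epsilon(n+1)/M\rfloor\le n$. If $r=0$, then $S_{C,M}=\mathbb R^d$, so assume $r\ge1$. Let $e_{n+1}$ be the test error. Let $w(a)$ be the $(r+1)$st largest of the $n+1$ values $|\langle a,e_i\rangle|$. Call an index $i$ *bad* if $|\langle a,e_i\rangle|>Cw(a)$ for some $a\in\mathcal A$.

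Suppose $y^*\notin S_{C,M}$. Then some $a$ has $|\langle a,e_{n+1}\rangle|>C\tau_a^{\epsilon/M}\ge\tau_a^{\epsilon/M}$. The test value exceeds the $r$th largest calibration value, so $w(a)=\tau_a^{\epsilon/M}$. Thus $n+1$ is bad.

Next, choose $\theta>0$ so small that every bad index remains bad when $w$ is replaced by $w+\theta$. Let $H$ be a spanner for $w+\theta$. Each bad $i$ must satisfy $|\langle a,e_i\rangle|>w(a)$ for some $a\in H$. For each $a$, at most $r$ indices satisfy this inequality. Hence at most $rm$ indices are bad.

The definition of badness treats the $n+1$ examples symmetrically. By exchangeability, $n+1$ is bad with probability at most $rm/(n+1)\le\epsilon$. ∎

### A.2 Proofs of Lemma 4.2 and Theorem 4.3

In both proofs, every example has the same input $x_0$, and we specify the distribution of the error $y^*-\hat y(x_0)$.

**Lemma 4.2.** Choose $\theta$ with $\epsilon/s<\theta<\min\{\epsilon/M,1/s\}$. Let the error equal each $u_i$ with probability $\theta$, and zero otherwise. Let $r=\lfloor\epsilon(n+1)/M\rfloor$.

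Since $r/n\to\epsilon/M>\theta$, with probability $1-o(1)$ each $u_i$ occurs fewer than $r$ times in $Z$. On this event, $\tau_{a_i}^{\epsilon/M}\le1$ for all $i$, so $S_{C,M}$ contains none of the points $\hat y(x_0)+u_i$. Any set satisfying (2) therefore misses $y^*$ with probability at least $s\theta-o(1)$. This exceeds $\epsilon$ for large $n$. ∎

**Theorem 4.3.** Let $\theta=16\epsilon/s$. For $J\subseteq[s]$, define $D_J$ as follows. Draw an index $I\in\{0,\dots,s\}$ with $\mathbb P[I=i]=\theta$ for each $i\ge1$, and an independent uniform sign $\sigma$. The error is $\sigma u_I$ if $I\in J$, and zero otherwise. The programs $a_i$ with $i\notin J$ satisfy claim 1.

Choose $J$ uniformly at random, and define two events:

- $E_i$: no calibration example draws the index $i$.
- $B_i$: the set $S$ contains both points $\hat y(x_0)\pm u_i$.

We have $\mathbb P[E_i]\ge1-n\theta\ge1/2$. On $E_i$, the calibration set does not depend on whether $i\in J$. Hence $E_i\cap B_i$ and $E_i\setminus B_i$ are each independent of the event $i\in J$.

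The test draw $(I,\sigma)$ is independent of $J$, of the calibration draws, and of $S$. Averaging (1) over $J$ gives
$$
\epsilon\ \ge\ \sum_i\frac\theta2\,\mathbb P[\{i\in J\}\cap(E_i\setminus B_i)]\ =\ \frac\theta4\sum_i\mathbb P[E_i\setminus B_i].
$$
So $\sum_i\mathbb P[E_i\setminus B_i]\le s/4$, and
$$
\mathbb E\,\big|\{i\notin J:B_i\text{ holds}\}\big|\ \ge\ \frac12\sum_i\mathbb P[E_i\cap B_i]\ \ge\ \frac12\Big(\frac s2-\frac s4\Big)=\frac s8.
$$
Fix a $J$ that attains this average, and let $\mathcal A_0=\{a_i:i\notin J\}$. On $B_i$, the output for $a_i$ has diameter at least $2\langle a_i,u_i\rangle>2C$. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

Identify the window $\{i+1,\dots,j\}$ with the edge $\{i,j\}$ on the vertex set $\{0,\dots,d\}$. If $\phi$ is the prefix sum function of an error vector, then the error of this window is $\phi(j)-\phi(i)$. Every function $\phi$ arises in this way, up to an additive constant. Let $t=\lfloor C\rfloor$.

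**Upper bound.** Process the edges in nondecreasing order of weight. Add an edge to $H$ unless $H$ already joins its endpoints by a path of at most $t$ edges. Then $H$ has no cycle of length at most $t+1$, so $|H|\le g(d+1,t+1)$.

The endpoints of each omitted edge $a$ are joined by at most $t$ edges of $H$, each of weight at most $w(a)$. By the triangle inequality, $H$ is a spanner with stretch $t\le C$. Lemma 4.1 applies.

**Lower bound.** Let $G$ have $g(d+1,t+1)$ edges and no cycle of length at most $t+1$. For an edge $f=\{i,j\}$ of $G$ with $i<j$, define
$$
\phi_f(v)=\min\{\operatorname{dist}_{G-f}(i,v),\ t+1\}.
$$
By the girth condition, $\phi_f(j)-\phi_f(i)=t+1>C$. Across every other edge of $G$, the function $\phi_f$ changes by at most $1$. Thus the edges of $G$ form a $C$-star, and Lemma 4.2 applies. ∎

**Corollary 4.5.** By the theorem, $C^*_{\mathcal W}(M)$ is the least integer $t\ge1$ with $g(d+1,t+1)\le M$. Part 1 follows by considering a spanning tree and a Hamiltonian cycle. Part 2 follows from (G2), and part 4 from (G1).

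For the upper bound in part 3, let $k=\lceil\log(d+1)/\log\lambda\rceil$. Then (G1) gives $g(d+1,2k)\le(d+1)(\lambda+1)/2\le\lambda d$.

For the lower bound, suppose $(4\lambda+1)^t\le(d+1)/2$. Starting from the empty graph, repeatedly join two vertices of degree less than $4\lambda$ whose distance exceeds $t$. While there are fewer than $\lambda(d+1)$ edges, more than half of the vertices have degree less than $4\lambda$. A ball of radius $t$ contains at most half of the vertices, so the process can continue. Hence $g(d+1,t+1)>\lambda d$. ∎

### A.4 Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Append rectangles to the list, each outside the span of the previous ones, until the list spans $\mathbb R^d$. The new rectangles have coefficient zero in every relation. The list now has $d+k$ members, and its relation space is still $K$-spread.

Fix $i$. If $a_i$ is outside the span of the other members, take $u_i$ orthogonal to them with $\langle a_i,u_i\rangle>C$. Otherwise, linear programming duality gives
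$$
\max\{\langle a_i,u\rangle:\ |\langle a_j,u\rangle|\le1\ \ \forall j\ne i\}=\min\Big\{\|c\|_1:\ a_i=\sum_{j\ne i}c_ja_j\Big\}.
$$
Each such $c$ gives a relation with one coefficient equal to $1$ and with $\ell_1$ norm $1+\|c\|_1$. So the minimum is at least $K-1>C$, and we let $u_i$ be a maximizer. ∎

**Lemma 5.2.** Let $Q$ have $m$ rows. Repeating coordinates or changing their signs preserves both the dimension of a subspace and the property of being $K$-spread. We obtain the relation space from $\ker Q$ by these two operations.

*Normal form.* Write each equation as a sum of at most $10$ terms $\pm\xi_j$. Replace the variable in each term by a fresh copy. Link the copies of each variable in a chain, using equations $\xi^{(l)}-\xi^{(l+1)}=0$.

The new system has at most $10m$ variables and $11m$ equations, each with at most $10$ terms. Every variable occurs at most twice with each sign. The kernel is $\ker Q$ with coordinates repeated.

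*Layout.* Let $b=\lceil\sqrt{11m}\rceil$. Since $m\le d/4000$, we have $14b\le L$. Assign each equation its own point in $[b]\times[b]$. Assign each variable its own $2\times2$ block of points in $[2b]\times\{b+1,\dots,3b\}$, with the blocks disjoint.

For each variable, add to the list the unit rectangle whose corners are the points of its block. By (3), two corners have sign $+$ and two have sign $-$. Assign each occurrence of the variable to its own corner of the same sign. For each unassigned corner $p$, add the rectangle $q_p$.

*Wires.* Suppose the corner $(i,j)$ is assigned to an occurrence in the equation at $(i',j')$. Note that $j'\le b<j$. Choose a column $z\in\{2b+1,\dots,14b\}$, and add the three vectors
$$
q_{i,j}-q_{z,j},\qquad q_{z,j}-q_{z,j'},\qquad q_{z,j'}-q_{i',j'}.
$$
By (3), each is the indicator of a rectangle, up to sign. At most $2b$ wires start in row $j$, and at most $10b$ end in row $j'$, counting this one. We can therefore choose $z$ greedily so that no other wire uses $(z,j)$ or $(z,j')$.

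*Relations.* A combination of the listed vectors vanishes exactly when its coefficient on every basis vector $q_p$ vanishes. Suppose the rectangle of a variable has coefficient $\xi$, and consider one of its corners $p$, with sign $\sigma$.

If $p$ is unassigned, the condition at $p$ forces the rectangle $q_p$ to have coefficient $-\sigma\xi$. If $p$ is assigned, the conditions at $p$ and at the two interior points of its wire force all three wire vectors to have coefficient $-\sigma\xi$. The wire then contributes $\sigma\xi$ at the point of its equation.

The conditions at the equation points are therefore exactly the equations of the normal form. Thus the relation space is its kernel, with coordinates repeated up to sign. ∎

### A.5 Proof of Theorem 5.3

Lemmas 4.2, 5.1, and 5.2 together show that, for any $Q$ as in Lemma 5.2,
$$
C^*_{\mathcal R}(M)\ge K-1\qquad\text{whenever }M<d+\dim\ker Q. \tag{4}
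$$

**Upper bound.** This argument follows [11]. Given weights $w$, let $m=d+\nu$. Choose $b_1,\dots,b_m$ from $\{a/w(a):a\in\mathcal R\}$, allowing repetitions, to maximize the determinant of $\Gamma=\sum_jb_jb_j^\top$. The maximum is positive because $\mathcal R$ spans $\mathbb R^d$.

Append any $b=a/w(a)$ to this list. By Cauchy–Binet, the determinants obtained by deleting one of the $m+1$ vectors sum to $(\nu+1)\det(\Gamma+bb^\top)$. Each is at most $\det\Gamma$. Therefore
$$
1+b^\top\Gamma^{-1}b\le\frac{m+1}{\nu+1},\qquad\text{that is,}\qquad b^\top\Gamma^{-1}b\le\frac d{\nu+1}.
$$
If $|\langle b_j,e\rangle|\le1$ for all $j$, then $\langle b,e\rangle^2\le(b^\top\Gamma^{-1}b)(e^\top\Gamma e)\le dm/(\nu+1)$. Lemma 4.1 gives the upper bound in (a).

**Splits $M\le d$.** The $d$ single cells form a $C$-star for every $C$, which handles $M<d$. Adding the whole grid gives a one-dimensional relation space that is $(d+1)$-spread. By Lemmas 5.1 and 4.2, $C^*_{\mathcal R}(d)\ge d$. This matches the upper bound at $\nu=0$.

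**Three unbiased bases.** Parts (a) and (b) use the matrices
$$
U_0=I_4,\qquad
U_1=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad
U_2=\frac12\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}.
$$
Each is symmetric and squares to the identity. For $i\ne j$, every entry of $U_iU_j$ is $\pm1/2$. For the pair $U_1,U_2$, this holds because any row of $U_1$ and any row of $U_2$ differ in an odd number of signs.

**Lower bound in (a).** Let $t$ be the least integer with $4^t>\nu$, so $t\ge1$ and $4^t\le4\nu$. Let $\rho=\lfloor d/(64000\nu)\rfloor$. Since $t\le\log_2d$, the assumption on $\nu$ gives $\rho\ge t$.

The variables are vectors $\xi^{i,j}\in(\mathbb R^4)^{\otimes t}$ for $i\in\{1,2\}$ and $0\le j\le t+\rho$, where $\xi^{1,0}$ and $\xi^{2,0}$ denote the same vector. The equations are as follows:

- For $1\le j\le t$, the vector $\xi^{i,j}$ is obtained by applying $U_i$ to the $j$th tensor factor of $\xi^{i,j-1}$.
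- For $j>t$, we have $\xi^{i,j}=\xi^{i,j-1}$.

After multiplication by $2$, each equation has integer coefficients and $\ell_1$ norm at most $6$. There are $2(t+\rho)4^t\le16\rho\nu\le d/4000$ equations. The initial vector is free and determines the others, so the kernel has dimension $4^t>\nu$.

Let $i'=3-i$. For $0\le j\le t$, every solution satisfies
$$
\xi^{i,j}=\Big((U_iU_{i'})^{\otimes j}\otimes U_{i'}^{\otimes(t-j)}\Big)\,\xi^{i',t}.
$$
All entries of this matrix are $\pm2^{-t}$. Hence $\|\xi^{i,j}\|_\infty\le2^{-t}\|\xi^{i',t}\|_1$, and the same bound holds for $j>t$. The vector $\xi^{i',t}$ occurs $\rho+1$ times in the solution, so the kernel is $(\rho+1)2^t$-spread. By (4),
$$
C^*_{\mathcal R}(d+\nu)\ge\rho2^t\ge\frac d{128000\,\nu}\sqrt\nu.
$$

**Part (b).** Let $h$ be the largest integer with $4^{h(\ell+3)}\le d/4000$. For large $d$, we have $2^h\ge6\ell$. Put $t=h\ell$ and $T=t+2h$.

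*The graph.* By (G3), there is a 3-regular graph of girth greater than $h$ with $n_0\le2^{h+2}$ vertices. Replace each edge by a path of $\ell$ edges to obtain $G=(V,E)$. Then $G$ has girth greater than $t$, and
$$
|E|=\frac{3\ell n_0}2,\qquad|E|-|V|=\frac{n_0}2\ge\frac{|V|}{3\ell}.
$$

A *route* is a sequence $f_0,v_1,f_1,\dots,v_t,f_t$ in which $f_{j-1}$ and $f_j$ are distinct edges at $v_j$, and consecutive vertices are distinct. By the girth bound, $v_1,\dots,v_t$ are all distinct. Exactly $h$ of them have degree three. So $2^h$ routes begin with any given incident pair $(f_0,v_1)$, and the total number of routes is $2|E|2^h\le12\ell4^h$.

*The directions.* Choose independent uniform vectors $z_v\in\mathbb F_4^T$ for $v\in V$. The vectors along a given route are linearly dependent with probability at most $\sum_{j=0}^{t-1}4^{j-T}<4^{-2h}/3$. The union bound over routes is less than $4\ell4^{-h}<1$. Fix a choice for which the vectors along every route are independent. Every vertex lies on a route, so every $z_v$ is nonzero.

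*The system.* There is a real variable $\xi_f(p)$ for each $f\in E$ and $p\in\mathbb F_4^T$. At each vertex $v$, number the incident edges $f^0,\dots,f^{\deg v-1}$. For each affine line $\Lambda$ with direction $z_v$, order its four points and impose
$$
\sum_{i<\deg v}U_i\,\big(\xi_{f^i}|_\Lambda\big)=0. \tag{5}
$$
After multiplication by $2$, each equation has integer coefficients and $\ell_1$ norm at most $2+4+4=10$. The number of equations is
$$
m_0=|V|4^T\le6\ell\,2^h\,4^{h(\ell+2)}\le4^{h(\ell+3)}\le d/4000.
$$
The kernel has dimension at least $(|E|-|V|)4^T\ge m_0/(3\ell)$.

*Spread.* Multiplying (5) by $U_i$ expresses $\xi_{f^i}|_\Lambda$ in terms of the other edges at $v$, with coefficients $\pm1/2$. So for every edge $f$ at $v$,
$$
|\xi_f(p)|\le\frac12\sum_{f'\ni v,\ f'\ne f}\ \sum_{c\in\mathbb F_4}|\xi_{f'}(p+cz_v)|.
$$
Apply this inequality $t$ times, starting from $(f_0,v_1)$ and always continuing at the other endpoint of the new edge. This gives
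$$
|\xi_{f_0}(p)|\le2^{-t}\sum_{\text{routes from }(f_0,v_1)}\ \sum_{c\in\mathbb F_4^t}\Big|\xi_{f_t}\Big(p+\sum_{j=1}^tc_jz_{v_j}\Big)\Big|\le2^{h-t}\|\xi\|_1.
$$
The last step uses linear independence: for a fixed route, distinct $c$ give distinct points, so the inner sum is at most $\|\xi\|_1$. Thus the kernel is $K$-spread with $K=2^{h(\ell-1)}$.

*Filling the grid.* Take $\lfloor d/(4000m_0)\rfloor$ disjoint copies of the system. A direct sum of $K$-spread spaces is $K$-spread. The combined system has between $d/8000$ and $d/4000$ equations, so its kernel has dimension at least $d/(24000\ell)>\eta d$. By the maximality of $h$,
$$
K\ge2^{-(\ell-1)}\,(d/4000)^{\frac12-\frac2{\ell+3}}.
$$
For large $d$, we therefore have $K-1\ge d^{1/2-2/\ell}$, and (4) gives the claim.

**Part (c).** We choose rectangles with corners in $[L]^2$, and maintain the bipartite incidence graph between the chosen rectangles and the points of $[L]^2$. Call a point *free* if its degree is less than $8\lambda$. Repeatedly add a rectangle whose four corners are free and pairwise at distance at least $4t$. The incidence graph always has girth greater than $4t$.

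*The process chooses more than $\lambda d$ rectangles.* Suppose at most $\lambda d$ have been chosen. Then the set $F$ of free points has size at least $L^2/2$. By two applications of Cauchy–Schwarz, the number of tuples $(i,i',j,j')\in[L]^4$ with $\{i,i'\}\times\{j,j'\}\subseteq F$ is at least $|F|^4/L^4\ge L^4/16$.

Each point is within distance $4t-2$ of at most $B=(32\lambda)^{2t-1}$ points, including itself. So at most $6BL^3$ tuples have two of their four corner positions this close. These include the degenerate tuples with $i=i'$ or $j=j'$. Since $L>96B$ and distances between points are even, another rectangle can be added. We therefore obtain $N>\lambda d$ rectangles.

*Spread.* Let $\xi$ be a relation among them. By (3), for each corner $p$ of a chosen rectangle $R$,
$$
|\xi_R|\le\sum_{R'\ne R\text{ with corner }p}|\xi_{R'}|. \tag{6}
$$
Fix a chosen rectangle $R_0$. Let $\Sigma_j$ be the sum of $|\xi_R|$ over the rectangles at distance $2j$ from $R_0$. By the girth bound, the ball of radius $2t$ around $R_0$ is a tree.

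For $j<t$, each rectangle at distance $2j$ has at least three child corners. Different child corners have disjoint sets of child rectangles. Summing (6) over these corners gives $\Sigma_{j+1}\ge3\Sigma_j$. Hence $\|\xi\|_1\ge(1+3^t)|\xi_{R_0}|$.

The relation space is thus $(1+3^t)$-spread and has dimension at least $N-d$. Lemma 5.1 gives the claimed star. Taking the largest admissible $t$ and applying Lemma 4.2 gives the bound on $C^*_{\mathcal R}(\lambda d)$. ∎
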